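# Directional Graph Networks and Walks in a Box

Claude

*Autonomous unpublished manuscript*

*A short proof that directional aggregation realizes every convolution on a lattice*

## Abstract

Beaini et al. showed that directional graph networks (DGNs) generalize convolutional networks: on an $n$-dimensional lattice, every kernel of radius $R$ is a linear combination of compositions of directional aggregation matrices. We give a short proof that uses only the signs of the directional fields. A composition of forward and backward aggregators follows a walk, and a walk through two opposite corners of the lattice fits in only one position. Hence the compositions span all matrices, and the theorem holds exactly, for every linear padding rule. Shortest walks give the usual realization with at most $R$ factors per term. We also give brief, self-contained treatments of the two companion results on the Weisfeiler-Lehman test and on diffusion distances, the second of which needs a correction.

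## 1 Introduction

A convolutional neural network (CNN) can weight the left and right neighbours of a pixel differently, whereas a graph network that averages over neighbours cannot. Beaini, Passaro, Létourneau, Hamilton, Corso and Liò [1] recover this ability by aggregating along the gradients of Laplacian eigenvectors. Their central justification is that, on a lattice, these aggregators reproduce every convolutional kernel [1, Theorem 2.4]. We take this to be the main theorem of [1].

To our knowledge, the only proof is the original one. It obtains eigenvectors from the spectrum of a Cartesian product, solves linear systems for radius-1 kernels on a path, and extends them to a lattice. It then flattens the eigenvectors with an arccosine, treats radius 2 in the plane, and passes to the general case.

We propose to ignore the weights of the aggregators and follow only the positions of their nonzero entries. This leaves no system to solve and no case distinction on the radius or the dimension. The ingredients have precedents. The cosine eigenvectors, the forward and backward fields, and the reading of products as walks all occur in [1]. Our walk through the corners is a geometric form of the classical fact that a nilpotent shift and its transpose generate all matrices; see [2] for related spanning sets of words. Our contribution is to prove the theorem from this observation.

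For completeness, we also treat the two other guarantees of [1]. For the Weisfeiler-Lehman (WL) test, we keep the strategy of [1], which builds on [3, 4, 5], and supply an argument that can be checked by hand. For diffusion distances, Lu et al. [6] observed that a hypothesis is missing. We derive the corrected statement from a single limit and give a counterexample to the original one. The main proof uses neither result.

## 2 Theoretical development

### 2.1 Intuitive overview

Each axis of the lattice has a Laplacian eigenvector that increases along that axis and is constant along the others. A node therefore has at most one uphill neighbour and at most one downhill neighbour. Aggregating uphill or downhill reads the feature one step away, and composing these operations reads the feature at the end of a walk. A walk that leaves the lattice reads zero.

Now take a walk from $u$ to $v$ that visits two opposite corners. If the same steps are taken from any other starting node, the walk leaves the lattice. The corresponding composition thus sends a message from $v$ to $u$ and does nothing else. Every linear map is a linear combination of such messages.

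### 2.2 Vector fields and directional aggregators

We use the definitions of [1]. A finite undirected graph with node set $V$, adjacency matrix $A$ and degree matrix $D$ has the Laplacians

$$L=D-A,\qquad L_{\rm norm}=D^{-1}L,\qquad L_{\rm sym}=D^{-1/2}LD^{-1/2}.$$

A *vector field* is a matrix $F$ supported on the edges. Its *forward* and *backward* parts are $F^\pm=\max(\pm F,0)$, taken entrywise [1, Appendix A.5]. The *gradient* of $\phi:V\to\mathbb R$ is given on edges by $(\nabla\phi)_{uv}=\phi(v)-\phi(u)$.

**Definition 1 (Directional aggregators).** Fix $\epsilon\ge0$ and let $\hat F_{uv}=F_{uv}/(\epsilon+\sum_w|F_{uw}|)$, with zero rows left equal to zero. The directional average and derivative are

$$(B_{av}(F)x)(u)=\sum_v|\hat F_{uv}|\,x(v),\qquad (B_{dx}(F)x)(u)=\sum_v\hat F_{uv}\,\big(x(v)-x(u)\big).$$

The constant $\epsilon$ is a numerical safeguard in [1].

### 2.3 Convolutions on a lattice

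Let $V=\prod_{j=1}^n\{1,\dots,N_j\}$, with two nodes adjacent when they differ by a *step* $s\in\{\pm e_1,\dots,\pm e_n\}$. Sides of length 1 can be dropped, so we assume $N_j\ge2$. A kernel $a$ of radius $R$ acts by

$$(K_ax)(u)=\sum_{r\in\mathbb Z^n,\ \|r\|_1\le R}a_r\,x(u+r).$$

The values of $x$ outside $V$ are supplied by a linear padding rule, such as zero, reflected or circular padding. We use the functions and aggregators

$$\phi_j(u)=-\cos\frac{\pi(u_j-\frac12)}{N_j},\qquad B_{\pm e_j}=B_{av}\big((\nabla\phi_j)^\pm\big).$$

Our main result is proved in appendix A.1. Empty products denote the identity.

**Theorem 2.1 (Realization of all kernels).** *Each $\phi_j$ is an eigenvector of $L$, and the following hold.*

**(a)** *For every $\epsilon\ge0$, every linear map $\mathbb R^V\to\mathbb R^V$ is a linear combination of products of the matrices $B_{\pm e_j}$. This includes every convolutional kernel, of any radius and with any linear padding.*

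**(b)** *For $\epsilon=0$ and zero padding, products of at most $R$ factors suffice:*

$$K_a=\sum_{\|r\|_1\le R}a_r\prod_{j:\,r_j\neq0}\big(B_{\operatorname{sgn}(r_j)e_j}\big)^{|r_j|}.\tag{1}$$

Part (a) contains Theorem 2.4 of [1]. Part (b) recovers the expansion reached at the end of the original proof, so locality is retained. For several channels, apply the theorem to each pair of input and output channels.

### 2.4 The Weisfeiler-Lehman test

The 1-WL test repeatedly replaces the colour of each node by the pair consisting of that colour and the multiset of neighbouring colours. It separates two graphs if their colour counts differ at some round.

A DGN layer applies a multilayer perceptron (MLP) to a node's own features and its aggregated features. The latter are multiplied by *degree-scalers*, which are positive functions of the degree $d\ge1$. Aggregates at isolated nodes are zero, and the graph output is the sum of the final node features. A *first eigenvector* is a unit eigenvector for the smallest positive eigenvalue. The following is Theorem 2.5 of [1], proved in appendix A.2.

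**Theorem 2.2 (Strict gain over 1-WL).** *Consider DGNs with the mean aggregator, an injective degree-scaler, and either $B_{av}(\nabla\phi)$ or $B_{dx}(\nabla\phi)$, where $\phi$ is a first eigenvector of $L$, $L_{\rm norm}$ or $L_{\rm sym}$.*

**(a)** *Given a degree bound, a finite set of input labels and an integer $T$, one such DGN separates all pairs of graphs that 1-WL separates in $T$ rounds.*

**(b)** *One such DGN separates two connected unlabelled graphs that 1-WL never separates.*

### 2.5 Gradient steps and diffusion distance

Let $q_t=e^{-tL_{\rm norm}}$. The diffusion distance used in [1], following [7], is $d_t(x,y)=\|q_t(x,\cdot)-q_t(y,\cdot)\|_2$. Let $\phi$ be a first eigenvector of $L_{\rm norm}$, with eigenvalue $\lambda_1$. A *gradient step* moves from $x$ to a neighbour $x'$ with the largest value of $\phi$.

Theorem 2.3 of [1] asserts that $\phi(x)<\phi(y)$ implies $d_t(x',y)<d_t(x,y)$ for all large $t$. However, the step may overshoot $\phi(y)$. Condition (2) below, due to Lu et al. [6], controls this. The proof is in appendix A.3.

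**Theorem 2.3 (Long-time diffusion distance).** *Suppose that the graph is connected and $\lambda_1$ is simple. If*

$$|\phi(x')-\phi(y)|<|\phi(x)-\phi(y)|,\tag{2}$$

*then $e^{t\lambda_1}\big(d_t(x,y)-d_t(x',y)\big)$ has a positive limit as $t\to\infty$. Without (2), a gradient step with $\phi(x)<\phi(y)$ can leave the distance unchanged for every $t$.*

## 3 Discussion

### 3.1 Comparison to the original proof

The proof of theorem 2.1(a) needs one cosine identity and one walk. It dispenses with the spectral theorem for Cartesian products, both radius-1 theorems, the arccosine and the radius-2 case. It also covers boundary nodes and $\epsilon>0$ with no extra argument.

The aggregators are those of the original proof. That proof multiplies the parts $G_j^\pm$ of the fields $G_j=\frac{N_j}{\pi}\nabla\arccos(-\phi_j)$, written here in our sign convention. Since $G_j$ is the gradient of $u\mapsto u_j$, we have $G_j^\pm=B_{\pm e_j}$ when $\epsilon=0$. Row normalization therefore already does the work of the arccosine. When $\epsilon>0$, formula (1) remains exact with $(1+\epsilon)B_{av}(G_j^\pm)$ in place of $B_{\pm e_j}$.

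### 3.2 Two-sided aggregators

The splitting into forward and backward parts matters only near the boundary. At a node $w$ with both neighbours along axis $j$, definition 1 gives

$$\Big(1+\frac\epsilon2\Big)\Big(\big(B_{av}(G_j)\pm B_{dx}(G_j)\big)x\Big)(w)=x(w\pm e_j).$$

With these matrices as factors, (1) holds at every node whose radius-$R$ ball in $\mathbb Z^n$ lies in $V$. Some such restriction is necessary. For $\epsilon=0$, the unsplit aggregators send constant functions to constant functions, and a zero-padded shift does not.

## 4 Conclusion

DGNs generalize CNNs because each axis of a lattice carries a strictly monotone eigenvector. Monotonicity turns the aggregators into steps. Walks through the corners then give all linear maps, and shortest walks give the convolutions at depth $R$.

## A Appendix - Mathematical proofs

### A.1 Proof for theorem 2.1 (Realization of all kernels)

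**Eigenvectors.** Let $\theta=\pi/N_j$ and $c(k)=-\cos((k-\frac12)\theta)$, so that $\phi_j(u)=c(u_j)$. Since $c(0)=c(1)$ and $c(N_j+1)=c(N_j)$, at every node, including the boundary,

$$(L\phi_j)(u)=2c(u_j)-c(u_j-1)-c(u_j+1)=(2-2\cos\theta)\,\phi_j(u).$$

**Products follow walks.** The function $c$ is strictly increasing on $\{1,\dots,N_j\}$. Hence row $w$ of $B_s$ has exactly one nonzero entry, in column $w+s$, if $w+s\in V$, and is zero otherwise. Multiplying these matrices gives:

> $(*)$ If the walk from $w$ with steps $s_1,\dots,s_m$ stays in $V$, then row $w$ of $B_{s_1}\cdots B_{s_m}$ has exactly one nonzero entry, at the endpoint of the walk. Otherwise that row is zero.

**(a)** Given $u,v\in V$, choose a walk in $V$ from $u$ to $v$ that visits both $(1,\dots,1)$ and $(N_1,\dots,N_n)$. Taking the same steps from $w$ translates this walk by $w-u$. The first corner stays in $V$ only if $w\ge u$ in every coordinate, and the second only if $w\le u$. So the translated walk stays in $V$ exactly when $w=u$. By $(*)$, the corresponding product has a single nonzero entry, in position $(u,v)$. As $u$ and $v$ vary, these products span all matrices.

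**(b)** For $\epsilon=0$, normalization makes all the nonzero entries equal to 1. The product indexed by $r$ in (1) follows a walk from $u$ to $u+r$ that is monotone in each coordinate. This walk stays in $V$ exactly when $u+r\in V$. By $(*)$, the product applied to $x$ has value $x(u+r)$ at $u$ in that case, and 0 otherwise. Summing with weights $a_r$ gives $K_a$. $\square$

### A.2 Proof for theorem 2.2 (Strict gain over 1-WL)

A ReLU MLP can realize any function on a finite set: project the set injectively onto a line and interpolate piecewise linearly.

**(a)** We recover the degree from the scaler $S$, as in [5]. Each round has finitely many possible colours, which we encode as one-hot vectors. At a node of degree $d\ge1$, let $\bar x$ be the mean of the neighbouring vectors. The coordinates of $S(d)\bar x$ sum to $S(d)>0$. This determines $d$, and hence the vector $d\bar x$ of neighbouring colour counts. Isolated nodes are recognized by their zero aggregate.

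An MLP that ignores the directional input can therefore output the next one-hot colour. After $T$ rounds, summing over the nodes gives the colour counts.

**(b)** We use a standard example, which appears to be the one in [1] (see [8] for a survey of such pairs). Start with the paths $a,h,b$ and $a',h',b'$, joined by the edge $hh'$. Adding $aa'$ and $bb'$ gives the *ladder*. Adding $ab$ and $a'b'$ instead gives the *dumbbell*. In both graphs, four nodes have neighbours of degrees $2,3$, and two have neighbours of degrees $2,2,3$. Hence 1-WL never separates them.

Let $x$ be the indicator of $\{h,h'\}$, which one layer computes from the degree, and let $B$ be either directional aggregator. We show that $Bx$ vanishes on $\{h,h'\}$ in the ladder but not in the dumbbell. A second layer with output $x(u)\,|(Bx)(u)|$ then separates the graphs, whatever the sign of $\phi$.

Write the eigenvalue equation as $L\phi=\lambda M\phi$, where $M$ is diagonal with entry $m$ at $h,h'$ and 1 elsewhere. Taking $m=1$ gives the eigenvectors of $L$, and $m=3/2$ gives those of $L_{\rm norm}$.

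*Ladder.* Split the functions into even and odd ones under the exchange of the two paths. The even eigenvalues are those of a single path, namely $0$, $1$ and $1+2/m$. On odd functions the three rungs add $2I$ to the path Laplacian, so $\lambda\ge2/m>1$. Thus the first eigenvalue is 1, it is simple, and up to scale $\phi=(1,0,-1)$ on both paths. At $h$, the field is zero towards $h'$ and has opposite values towards $a$ and $b$. Therefore $(B_{av}x)(h)=(B_{dx}x)(h)=0$, and likewise at $h'$.

*Dumbbell.* The function equal to 1 on one triangle and $-1$ on the other is $M$-orthogonal to the constants. Its Rayleigh quotient gives $0<\lambda\le4/(4+2m)\le2/3$ for the first eigenvalue. Subtracting the equations at $a$ and $b$ gives $(3-\lambda)(\phi(a)-\phi(b))=0$. So $\phi(a)=\phi(b)$, and then $\phi(h)=(1-\lambda)\phi(a)$. The same holds on the other triangle. Orthogonality to the constants now gives, up to scale,

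$$\phi(a)=\phi(b)=1,\qquad \phi(h)=1-\lambda=-\phi(h').$$

At $h$, the field is nonzero towards $h'$, so $(B_{av}x)(h)\ne0$. It has equal nonzero values towards $a$ and $b$, so $(B_{dx}x)(h)\ne0$.

*The symmetric Laplacian.* Its first eigenvector is proportional to $M^{1/2}\phi$ with $m=3/2$. Nothing changes in the ladder. In the dumbbell, the equation at $h$ reads $4\phi(h)-2=\lambda m\phi(h)\le\phi(h)$, so $\phi(h)\le2/3$. Hence $0<\sqrt m\,\phi(h)<1$, and the same conclusions about the field hold. $\square$

### A.3 Proof for theorem 2.3 (Long-time diffusion distance)

The matrix $L_{\rm norm}$ is self-adjoint for the inner product $f^\top Dg$. Take an orthonormal eigenbasis $\psi_0,\psi_1,\dots$ for this inner product, with eigenvalues $0=\lambda_0<\lambda_1<\lambda_2\le\cdots$. Then $\psi_0$ is constant and $\psi_1$ is a multiple of $\phi$. From $q_t=\sum_ie^{-t\lambda_i}\psi_i(D\psi_i)^\top$ we get

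$$e^{t\lambda_1}d_t(x,y)=\Big\|\sum_{i\ge1}e^{-t(\lambda_i-\lambda_1)}\big(\psi_i(x)-\psi_i(y)\big)D\psi_i\Big\|_2\longrightarrow|\psi_1(x)-\psi_1(y)|\,\|D\psi_1\|_2 .$$

Subtracting the same limit for $x'$ and using (2) proves the first claim.

For the second, take the path $p,x,x',p'$ and add a node $y$ adjacent to $x$ and $x'$. Reflecting the path is an automorphism that fixes $y$, so $d_t(x,y)=d_t(x',y)$ for all $t$.

On functions even under this reflection, $D^{-1}A$ has eigenvalues $1$, $0$ and $-2/3$. On odd functions, its eigenvalues solve $3\mu^2+\mu-1=0$. Hence $\lambda_1=1-\mu$ with $\mu=(\sqrt{13}-1)/6$, and this eigenvalue is simple. Up to scale, $\phi=(-1,-\mu,0,\mu,1)$ on $(p,x,y,x',p')$. Thus $\phi(x)<\phi(y)$, and the gradient step from $x$ leads to $x'$. $\square$
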